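# Singular limits of gradient descent with noise injection in ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** After reaching zero loss, gradient descent with injected noise drifts slowly along the set of minimizers and decreases an implicit regularizer. The theorems behind this picture need a smooth model, so for a ReLU network they stop at the first sign change of a preactivation. We continue the limit through these kinks.

For non-degenerate noise, including Dropout and weight noise, we prove a global limit theorem for networks of any depth, with no assumption on the zero-loss set. The limit is a gradient flow of a regularizer with finitely many branches, and it changes branch only downwards. For shallow networks with weight noise we compute the flow. It decreases the discontinuous Hessian trace, and kinks act as one-way valves.

Label noise has the same limit as weight noise in smooth models. We prove that in ReLU networks it can cross kinks in the forbidden direction, increase the Hessian trace, and escape from local minimizers of that trace.

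## 1 Introduction

### 1.1 Noise injection and kinks

We study the iteration
$$w_{k+1}=w_k-\alpha\nabla_w\hat L(w_k,\eta_k),\qquad \hat L(w,\eta)=\tfrac12|\hat f(w,\eta)-y|^2. \tag{1.1}$$
Here $\hat f$ lists the outputs of a model on $N$ samples, and the $\eta_k$ are independent noise variables of strength $\sigma$. Write $f=\hat f(\cdot,0)$, $L=\hat L(\cdot,0)$ and $\Gamma=\{L=0\}$.

For a smooth model whose zero-loss set $\Gamma$ is a non-degenerate manifold, Li, Wang and Arora [LWA22] and Shalova, Schlichting and Peletier [SSP24] identified the slow motion along $\Gamma$. *Non-degenerate* noise, such as Dropout or the weight noise $L(w+\eta)$, acts over $1/(\alpha\sigma^2)$ steps. *Degenerate* noise, such as label noise, acts over $1/(\alpha^2\sigma^2)$ steps. Weight noise and label noise both yield the gradient flow on $\Gamma$ of the Hessian trace $\Delta L$. This is a main theoretical basis for the view that noise selects flat minima.

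For ReLU networks these results apply only between kinks, as [SSP24] points out. The slow flow can reach a kink in finite time. There $\Gamma$ has a corner and $\Delta L$ jumps, so the limiting equation has no meaning. We ask what happens next, and whether a regularizer still decreases.

### 1.2 The non-degenerate case

**Formal Theorem A.** *Consider any ReLU network with Dropout or weight noise, and let $\sigma\to0$ with $\alpha$ small enough. The set $\Gamma$ splits into finitely many manifolds $S$, each carrying finitely many functions $R$, called branches. Every limit $W$ on the time scale $1/(\alpha\sigma^2)$ exists for all time and satisfies*
$$\dot W=-\nabla_SR(W)\quad\text{for a.e. }t,$$
*where $S$ contains $W(t)$ and $R$ is the current branch. The value of the current branch never increases. If $W$ is bounded, it converges to a critical point.*

The precise statement is Theorem 4.1. For Dropout there is one branch: the sum of the losses obtained by deleting one unit. For weight noise in a shallow network the branches are half the one-sided Hessian traces. At a single kink the flow can switch a unit off, but it cannot switch it on.### 1.3 The degenerate case

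**Formal Theorem B.** *Under an explicit condition on the tangent kernel, label noise switches a unit on with probability tending to one, and the Hessian trace jumps up. There is a network with four neurons and four samples in which a local minimizer of the Hessian trace on $\Gamma$ is stable under weight noise and unstable under label noise.*

The precise statements are Theorem 4.6 and Corollary 5.4. The crossing is caused by rare fluctuations. One unit of slow time contains $1/\alpha$ relaxation times, so every fluctuation of probability much larger than $\alpha$ occurs. At a kink, one such fluctuation can change the activation pattern for a macroscopic time.

### 1.4 Contributions

1. We prove a limit theorem for non-degenerate noise that needs no smoothness, no manifold or spectral-gap assumption, and no stopping time.
2. We identify the limit for Dropout at any depth, and for weight noise in shallow networks.
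3. We disprove the principle that the slow dynamics of label noise decreases sharpness in ReLU networks.

## 2 Related Work

**Evolution along the zero-loss set.** The drift due to label noise was found in [BGVV20, DML21]. It was described globally in [LWA22], using Katzenberger's theorem [Kat91], and [SSP24] treats general noise injection. Weight noise was linked to the Hessian trace in [OKPBL22]. The flow has since been analysed for smooth shallow networks [GLRJ24] and for matrix sensing [SS26].

**Flatness in non-smooth networks.** Flattest interpolants of ReLU and other homogeneous networks are studied in [WLM23, VTM26], and [BGVV20] analyses stable configurations of univariate ReLU networks. We know of no earlier limit theorem for the motion along $\Gamma$ through kinks.

**Non-smooth stochastic approximation.** The papers [DDKL20, BHS22] derive subgradient flows on the time scale $1/\alpha$, and [Bor26] studies a discontinuity across one manifold. Our energies diverge as $\sigma\to0$, and their limits are discontinuous and multivalued.

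**Borrowed tools.** Lemma 4.2 is a version of the classical principle that limits of tame isotropic sets are isotropic [KS90]. Schechtman [Sch24] proved a closely related stratification theorem for gradients of convergent definable families. The length estimate follows Kurdyka [Kur98]. The change of measure in Section 4.2 follows Freidlin and Wentzell [FW12].

## 3 Notation and Preliminaries

### 3.1 Notation

We write $r=f-y$, $\partial$ for the Clarke subdifferential, and $\nabla_S$ for the Riemannian gradient on a submanifold $S$. The matrix norm $|\cdot|$ is the Frobenius norm. Constants in $\lesssim$ do not depend on $\alpha$ or $\sigma$. "With high probability" means with probability tending to one.

### 3.2 Problem setting

Let $\eta_k\sim\rho_\sigma$, with $\rho_0=\delta_0$, and set
$$\bar L_\sigma(w)=\mathbb E\,\hat L(w,\eta),\qquad \mathcal E_\sigma=\bar L_\sigma/\sigma^2 .$$

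**Assumption 3.1.**

1. The map $\hat f$ is locally Lipschitz, and all $\rho_\sigma$ are supported in one compact set.
2. The function $(w,\sigma)\mapsto\bar L_\sigma(w)^{1/2}$ on $\mathbb R^m\times[0,\frac12]$ is locally Lipschitz and definable in an o-minimal expansion of the real field.
3. Almost surely, $\hat L(\cdot,\eta)$ is differentiable at every iterate for $\rho_\sigma$-a.e. $\eta$.

Two examples are central. In both, the network is semialgebraic and locally Lipschitz. This allows any depth, ReLU, max-pooling, convolutions and skip connections.

*Weight noise* is $\hat f=f(w+\sigma\xi)$. The coordinates of $\xi$ are i.i.d. with mean zero, variance one, and a Lipschitz, compactly supported, semialgebraic density. Definability holds because parametrized integrals of semialgebraic functions are definable in $\mathbb R_{\rm an,exp}$ [CLR00]. Item 3 is Rademacher's theorem.

*Dropout* deletes each of $d$ units, or weights, independently with probability $\sigma^2$. Then $(2\bar L_\sigma)^{1/2}$ is the norm of the finite vector with blocks $\rho_\sigma(\eta)^{1/2}(\hat f(w,\eta)-y)$, which gives item 2. Item 3 holds for almost every step size and initial point [BHS22].

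The limit is described by the closed set
$$\Lambda=\Big\{\lim_n\big(w_n,\mathcal E_{\sigma_n}(w_n),p_n\big):\ \sigma_n\downarrow0,\ p_n\in\partial\mathcal E_{\sigma_n}(w_n)\Big\}\subset\Gamma\times[0,\infty)\times\mathbb R^m,$$
where only finite limits are taken. We write $\Lambda(w,e)=\{p:(w,e,p)\in\Lambda\}$.

### 3.3 Definable functions and Young measures

We use definable choice, the monotonicity theorem and $C^2$ cell decomposition [vdD98]. The set $\Lambda$ is definable. If $F$ is locally Lipschitz and definable, and $w(\cdot)$ is absolutely continuous, then for a.e. $t$
$$(F\circ w)'(t)=p\cdot\dot w(t)\quad\text{for all }p\in\partial F(w(t)); \tag{3.1}$$
see [DDKL20, Thm. 5.8].

A bounded sequence $p_n$ in $L^2_{\rm loc}$ has a subsequence that generates a Young measure $(\nu_t)$ [Bal00]. The barycentre of $\nu_t$ is the weak limit, and $\int_s^t\!\int|p|^2d\nu\le\liminf\int_s^t|p_n|^2$. For a.e. $t$, the probability measure $\nu_t$ is carried by the cluster points of $p_n(t)$.

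### 3.4 Shallow networks

A shallow network has parameters $w=(a_j,b_j)_j$ and outputs
$$f_i(w)=\sum_ja_j(u_{ij})_+,\qquad u_{ij}=b_j\cdot x_i .$$
For an activation pattern $\chi=(\chi_{ij})$ with entries in $\{0,1\}$, put
$$f_i^\chi=\sum_j\chi_{ij}a_ju_{ij},\qquad R_\chi=\tfrac12|Df^\chi|^2=\tfrac12\sum_{i,j}\chi_{ij}\big(u_{ij}^2+a_j^2|x_i|^2\big).$$
The *sharpness* $\mathsf R(w)$ is $R_\chi(w)$ for the pattern $\chi_{ij}=1_{u_{ij}>0}$. It is lower semicontinuous, and equals $\frac12\Delta L$ on $\Gamma$ away from kinks.

A point $w^*\in\Gamma$ is a *simple kink* if exactly one preactivation $u=u_{ij}$ vanishes there, and $a=a_j$ does not. We label the two adjacent patterns by $\varsigma=\pm$, with $+$ for active. Set $J_\pm=Df^\pm$, and let $P_\pm$ be the orthogonal projection onto $\ker J_\pm$. Define
$$\beta_\pm=(\chi^\pm_{kj}\,x_k\cdot x_i)_{k\le N},\qquad V_\pm=-\tfrac12P_\pm\nabla R_\pm,\qquad v_\pm=\nabla u\cdot V_\pm .$$
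Then $J_\pm\nabla u=a\beta_\pm$, $\ \beta_+=\beta_-+|x_i|^2\mathbf e_i$, and $\beta_+\cdot\beta_-=|\beta_-|^2$.

### 3.5 Label noise in smooth models

Gradient descent with label noise is
$$w_{k+1}=w_k+\alpha\,Df(w_k)^\top\big(\eta_k-r(w_k)\big),\qquad\eta_k\sim\mathcal N(0,I). \tag{3.2}$$
Suppose that $f$ is smooth and $J=Df$ is surjective. Let $P$ project onto $\ker J$, and put $V=-\frac14P\nabla|J|^2$. We use two local results from [LWA22, SSP24].

- If the initial points converge to a point of $\Gamma$, then $w_{\lfloor t/\alpha^2\rfloor}$ converges in probability, uniformly on compact intervals, to the flow of $V$.
- The limit map $\Phi$ of the gradient flow of $L$ is $C^2$ near $\Gamma$ and satisfies $D\Phi\,\nabla L=0$. On $\Gamma$,
$$D\Phi=P,\qquad \tfrac12D^2\Phi[J^\top J]=V. \tag{3.3}$$

## 4 Main Results

### 4.1 Non-degenerate case

Put $W_n(t)=w^n_{\lfloor t/(\alpha_n\sigma_n^2)\rfloor}$ and $\mathcal E_n=\mathcal E_{\sigma_n}$.

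**Theorem 4.1.** *Let Assumption 3.1 hold. There are a finite partition of $\Gamma$ into $C^1$ manifolds $S$, finite families $\mathcal R_S\subset C^1(S)$, and a function $\bar\alpha(\sigma)>0$ with the following property. Let $\sigma_n\to0$, and assume either*

*(a) $\alpha_n\le\bar\alpha(\sigma_n)$, or*

*(b) the noise is weight noise and $\alpha_n=o(\sigma_n^2)$.*

*Let $w_0^n\to w_0$ and $\mathcal E_n(w_0^n)\to e_0<\infty$. Then $(W_n)$ is tight in the Skorokhod space on $[0,\infty)$. Almost every path $W$ of every limit point is a locally $H^1$ curve in $\Gamma$ starting at $w_0$. It admits a non-increasing function $e$ with $e(0)=e_0$ such that:*

1. *For a.e. $t$, with $S$ the manifold containing $W(t)$, some $R\in\mathcal R_S$ satisfies*
$$e(t)=R(W(t)),\qquad\dot W(t)=-\nabla_SR(W(t)).$$
2. *For a.e. $t$, $\ -\dot W(t)\in\overline{\rm conv}\,\Lambda(W(t),e(t))$.*
3. *For $s\le t$, $\ e(t)+\int_s^t|\dot W|^2\le e(s)$.*
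4. *For each closed ball $B$ there is a continuous non-decreasing $\varphi$, depending only on $B$ and $\bar L$, such that*
$$\int_s^t|\dot W|\le\varphi(e(s))-\varphi(e(t))\quad\text{whenever }W([s,t])\subset B.$$
*If $W$ is bounded, it converges to a point $w_\infty$ with $0\in\Lambda(w_\infty,e(\infty))$.*

Item 1 gives the motion within each manifold. Items 2 and 3 restrict the transitions between manifolds and between branches. The initial energy is bounded whenever $\operatorname{dist}(w_0^n,\Gamma)=O(\sigma_n)$. Proposition 4.5 treats other initial points.

**Remark (Several branches are needed).** Take $f(u,v)=v+|u|$, $y=0$, and symmetric weight noise. Away from the kink the regularizer equals $1$. But $\mathcal E_\sigma$ has a critical point at $(0,-\sigma\mathbb E|\xi_1|)$ with value $1-\frac12(\mathbb E|\xi_1|)^2$. So a kink can carry a branch strictly below both one-sided values.

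The proof uses two lemmas, which we prove afterwards.

**Lemma 4.2.** *Every definable $C^1$ curve $(w,e,p)(s)$ in $\Lambda$ satisfies $e'=p\cdot w'$.*

**Lemma 4.3.** *There are a finite partition of $\Gamma$ into $C^1$ manifolds $S$ and finite families $\mathcal R_S\subset C^1(S)$ with the following property. If $w\in S$ and $\Lambda(w,e)\neq\emptyset$, then $e=R(w)$ for exactly one $R\in\mathcal R_S$. Moreover, every $p\in\Lambda(w,e)$ has tangential component $\nabla_SR(w)$.*

*Proof of Theorem 4.1.*

*Part 1: Approximate gradient flows.* We construct curves $\tilde W_n$ and vectors $p_n(t)\in\partial\mathcal E_n(\tilde W_n(t))$ such that, locally uniformly in probability,
$$W_n-\tilde W_n\to0,\qquad\tilde W_n(t)+\int_0^tp_n\to w_0,\qquad\mathcal E_n(\tilde W_n(t))+\int_0^t|p_n|^2\to e_0. \tag{4.1}$$

For (a), first fix $\sigma$. Each increment is $-\alpha\nabla\bar L_\sigma(w_k)$ plus a martingale difference that is locally $O(\alpha)$. As $\alpha\to0$, every limit therefore solves $\dot W\in-\partial\mathcal E_\sigma(W)$, because $\partial\mathcal E_\sigma$ has closed graph and convex values. By (3.1), such solutions satisfy the energy identity, so they are bounded on bounded time intervals.

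By compactness we can choose $\bar\alpha(\sigma)$ so that the following holds for all $\alpha\le\bar\alpha(\sigma)$ and $|w_0|\le1/\sigma$. With probability at least $1-\sigma$, the rescaled iterates stay within $\sigma^3$ of a solution up to time $1/\sigma$. Take this solution as $\tilde W_n$. Since $\mathcal E_\sigma$ is locally $O(\sigma^{-2})$-Lipschitz, (4.1) follows.

For (b), take $\tilde W_n=W_n$ and drop the index $n$. On bounded sets, $|r(w)|\lesssim\sigma(1+\sqrt{\mathcal E(w)})$, and $|\nabla L(w+\sigma\xi)|$ obeys the same bound. If $\rho$ is the density of $\xi$, then
$$\nabla^2\bar L_\sigma(w)=-\frac1\sigma\int\nabla L(w+\sigma\xi)\otimes\nabla\rho(\xi)\,d\xi=O\big(1+\sqrt{\mathcal E(w)}\big).$$
Put $\tau=\alpha\sigma^2$ and $p_k=\nabla\mathcal E(w_k)$. Taylor's formula gives
$$\begin{aligned}w_{k+1}-w_k&=-\tau p_k+N_k,\\ \mathcal E(w_{k+1})-\mathcal E(w_k)&=-\tau|p_k|^2+p_k\cdot N_k+O\big(\alpha^2(1+\mathcal E(w_k))^{3/2}\big),\end{aligned} \tag{4.2}$$
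where $N_k$ is a martingale difference with $|N_k|\lesssim\alpha\sigma(1+\sqrt{\mathcal E(w_k)})$.

Stop after $T/\tau$ steps, or when $\mathcal E>e_0+1$, or when $|w_k-w_0|>1+\sqrt{T(e_0+1)}$. The remainders in (4.2) sum to $O(\alpha/\sigma^2)$, so $\mathbb E\sum\tau|p_k|^2\lesssim1$. Both $\sum N_k$ and $\sum p_k\cdot N_k$ then have variance $O(\alpha)$. Doob's inequality gives (4.1) up to the stopping time. By (4.1) and Cauchy–Schwarz, with high probability neither of the last two stopping conditions occurs.

*Part 2: Passage to the limit.* Since $\mathcal E_n\ge0$, (4.1) bounds $p_n$ in $L^2_{\rm loc}$ and gives tightness. By Skorokhod representation we may assume that $W_n\to W$ and that (4.1) holds almost surely. We now fix a path.

Helly's theorem gives a subsequence along which $\mathcal E_n(\tilde W_n(t))\to e(t)$ for every $t$, with $e$ non-increasing. Bounded energy implies $W(t)\in\Gamma$. Pass to a further subsequence generating a Young measure. For a.e. $t$, the measure $\nu_t$ has barycentre $-\dot W(t)$ and is carried by $\Lambda(W(t),e(t))$. With $D(t)=\int|p|^2d\nu_t$, we also have
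$$e(t)+\int_s^tD\le e(s). \tag{4.3}$$
This proves items 2 and 3.

For a.e. $t$ with $W(t)\in S$, the velocity $\dot W(t)$ is tangent to $S$. Projecting the barycentre onto the tangent space and applying Lemma 4.3 proves item 1.

*Part 3: Length.* Put $m(e)=\inf\{|p|:(w,e,p)\in\Lambda,\ w\in B\}$, which is attained when finite. Where it is finite, choose a minimizer $(w(e),e,p(e))$ definably. Lemma 4.2 gives $1\le m(e)|w'(e)|$ outside a finite set. A bounded definable curve has finite length, so $\varphi(e)=\int_0^e m^{-1}$ is finite.

Outside a finite set of values of $e$, we have $m>0$ and $\varphi'=1/m$. At almost all times when $e(t)$ avoids that set, (4.3) gives
$$|\dot W|\le D/m(e)\le-(\varphi\circ e)'.$$
At almost all other times $e'=0$, and hence $D=0$. Integration proves the length bound.

If $W$ is bounded, it therefore converges. Since $\int_0^\infty D<\infty$, there are $t_k\to\infty$ and $p_k\in\Lambda(W(t_k),e(t_k))$ with $p_k\to0$. As $\Lambda$ is closed, $0\in\Lambda(w_\infty,e(\infty))$. ∎

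*Proof of Lemma 4.2.* Let $G_\sigma=\{(w,\mathcal E_\sigma(w),p):p\in\partial\mathcal E_\sigma(w)\}$. For $z\in\Lambda$, the definable function $\sigma\mapsto\operatorname{dist}(z,G_\sigma)$ has lower limit zero as $\sigma\downarrow0$, so it tends to zero. Definable choice gives $(w,e,p)(s,\sigma)\in G_\sigma$ converging to the given curve for each $s$.

By cell decomposition, all but finitely many $s$ have a neighbourhood $I$ with the following property. On some rectangle $I\times(0,\sigma_0)$ the chosen map is $C^2$, and each of its coordinates is convex in $s$ throughout or concave in $s$ throughout. By (3.1) and continuity, $\partial_se=p\cdot\partial_sw$ on this rectangle.

When convex functions converge pointwise to a differentiable function, their derivatives converge. Letting $\sigma\to0$ proves the identity on $I$. Continuity extends it to the remaining points. ∎

*Proof of Lemma 4.3.* Let $F$ be the projection of $\Lambda$ to the coordinates $(w,e)$. An infinite fibre of $F$ over a point $w$ would contain an interval. Definable choice would then give a curve in $\Lambda$ with $w'=0$ and $e'=1$, contradicting Lemma 4.2. So the fibres are finite.

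We partition any definable subset of $\Gamma$ by induction on its dimension. Cell decomposition splits it into manifolds $S$ over which $F$ is a finite disjoint union of graphs of $C^1$ functions $R$.

Fix $S$ and $R$. Consider the points $w\in S$ at which some $p\in\Lambda(w,R(w))$ has the wrong tangential component. If this definable set had interior in $S$, we could choose such a $p(w)$ of class $C^1$ on a relatively open subset. Lemma 4.2, applied along curves in that subset, gives a contradiction. So the closure of the exceptional set has smaller dimension. Remove it from $S$ and partition it by the induction hypothesis. ∎

We turn to the fast initial phase.

**Lemma 4.4.** *For each ball $B$ there is $C_0$ with the following property. For every $M$ there is $L_M>0$ such that*
$$w\in B,\quad 0<C_0\sigma^2\le\bar L_\sigma(w)\le L_M\quad\Longrightarrow\quad\operatorname{dist}(0,\partial\bar L_\sigma(w))\ge M\bar L_\sigma(w).$$

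*Proof.* Let $c_0$ be a Lipschitz constant of $Q(w,\sigma)=\bar L_\sigma(w)^{1/2}$ near $B$, and put $C_0=4c_0^2$. If the claim fails, definable choice gives, for small $s>0$, a curve with
$$Q(w(s),\sigma(s))=s,\quad\sigma(s)\le\frac s{2c_0},\quad g(s)\in\partial_wQ,\quad|g(s)|\le Ms .$$
A partial Clarke subgradient extends to a full one [Cla83, Prop. 2.3.16]. Hence (3.1) gives $1\le Ms|w'|+c_0|\sigma'|$. Since $w$ is bounded and definable, $s|w'|\to0$. Also $\sigma'\to\lim\sigma(s)/s\le1/(2c_0)$. This is a contradiction. ∎

Consider sequences with $\sigma_n\downarrow0$, $\operatorname{dist}(w_n,B)\to0$ and $\operatorname{dist}(0,\partial\bar L_{\sigma_n}(w_n))\to0$. Let $L_*$ be the infimum of the positive limits of $\bar L_{\sigma_n}(w_n)$ along them. Lemma 4.4 gives $L_*>0$. For weight noise and Dropout, these limits are Clarke critical values of $L$.

**Proposition 4.5.** *Assume (a) or (b), with $w_0^n\in B$ and $\limsup L(w_0^n)<L_*$. The first time at which $W_n$ leaves $B$ or satisfies $\mathcal E_n\le2C_0$ tends to zero in probability.*

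*Proof.* Fix $M$, and choose $L_1$ with $\limsup L(w_0^n)<L_1<L_*$. There is $c_M>0$ such that, for small $\sigma$ and near $B$, all subgradients on $\{C_0\sigma^2\le\bar L_\sigma\le L_1\}$ have norm at least $m_M(\bar L_\sigma)$, where $m_M(x)=\min(Mx,c_M)$. The function
$$G(x)=\int_0^xm_M(x'\vee C_0\sigma^2)^{-2}dx'$$
is concave, and $\sigma^2G(L_1)\le2/(M^2C_0)+o(1)$.

In case (a), $\sigma^2G(\bar L_\sigma(\tilde W_n))$ decreases in this region at rate at least one.

In case (b), (4.2) shows that $\bar L_\sigma$ decreases in conditional mean by at least $\frac\alpha2|\nabla\bar L_\sigma|^2$ per step. Its martingale part therefore has total variance $O(\alpha)$, so with high probability the level $L_1$ is not reached. By concavity, $\sigma^2G(\bar L_\sigma)$ decreases in mean at rate at least $\frac12$.

In both cases the expected time in the region is at most $4/(M^2C_0)+o(1)$, and $M$ is arbitrary. ∎

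### 4.2 Degenerate case

Let $\Theta$ be positive definite, and put $s_\pm^2=\beta_\pm^\top\Theta^{-1}\beta_\pm$. Call the triple $(\Theta,\beta_-,\beta_+)$ *permeable* if some $q\in\mathbb R^N$ satisfies
$$\beta_-\cdot q>0>\beta_+\cdot q,\qquad|q|\,|\Theta q|\,s_\pm^2<2(\beta_\pm\cdot q)^2. \tag{4.4}$$
For an eigenvector $q$ of the tangent kernel $\Theta$, this has a simple meaning. The mode $q$ moves the preactivation in opposite directions on the two sides, and on each side it carries more than half of the variance of the preactivation.

**Theorem 4.6.** *For every permeable triple there is $\varepsilon_0>0$ with the following property. Let $w^*$ be a simple kink of a shallow network with these vectors $\beta_\pm$. Assume that*
$$v_\pm(w^*)>0,\qquad|J_\varsigma J_{\varsigma'}^\top(w^*)-\Theta|<\varepsilon_0\quad\text{for all signs }\varsigma,\varsigma'.$$
*Then there is $T>0$ such that the following holds for every $w_0\in\Gamma$ near $w^*$ with $u(w_0)<0$. As $\alpha\to0$, the process $w_{\lfloor t/\alpha^2\rfloor}$ defined by (3.2) converges in probability, uniformly on $[0,T]$. Its limit follows $V_-$ until it meets $\{u=0\}$, and follows $V_+$ afterwards. At the crossing, the sharpness increases by $\frac12a^2|x_i|^2$.*

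The closeness condition says that the crossing unit contributes little to the tangent kernel.

*Proof.* Changing the signs of all $a_j$ and of $y$, we may assume $a^*=a(w^*)>0$. Put
$$\ell=\log(1/\alpha),\qquad\delta=\sqrt{\alpha\ell/2},\qquad\|r\|^2=r^\top\Theta^{-1}r .$$

*Part 1: Choice of constants.* By (4.4), we can rescale $q$ and choose $\varrho\in(1,\frac65)$ so that
$$|\beta_\pm\cdot q|\ge\varrho^5s_\pm,\qquad|q||\Theta q|<2 .$$
Define the action $I(z)=\frac12\int|\dot z+\Theta z|^2dt$. The path $z(t)=q\exp(-|t|\,|\Theta q|/|q|)$, $t\in\mathbb R$, has action $|q||\Theta q|$.

Truncate its tails and insert a short segment at $t=0$. This gives a piecewise $C^1$ path $z$ on an interval $[0,T_1]$, with $I(z)<2$, that runs monotonically through the three segments
$$0\ \to\ q\ \to\ q+\iota\beta_-\ \to\ \iota\beta_- . \tag{4.5}$$
Here $\iota>0$ is so small that $\|\Theta\iota\beta_-\|<(\varrho-1)/2$.

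Next choose $\theta>0$ small, and then $\varepsilon_0$ small. Both depend only on the triple, $\varrho$ and $z$. Finally choose a small neighbourhood $U$ of $w^*$, and take $T$ and $w_0$ so that the asserted limit stays in $U$.

*Part 2: The residual.* Smooth the residual by setting
$$\tilde r=f^--y+\tfrac12a\big(u+\sqrt{u^2+\alpha}\big)\mathbf e_i .$$
In $U$ we have $\tilde r=r+O(\sqrt\alpha)$ and $|D^2\tilde r|\lesssim\alpha^{-1/2}$. The matrix $A=D\tilde r\,Df^\top$ satisfies $|A-\Theta|\le2\varepsilon_0$, because $D\tilde r$ is within $O(|u|+\sqrt\alpha)$ of a convex combination of $J_\pm$.

Suppose that $w_k\in U$, $\|\tilde r_k\|^2\le3\delta^2$ and $|\eta_k|\le\ell$. Then
$$H:=\frac{\|\tilde r_{k+1}\|^2-\|\tilde r_k\|^2}\alpha=2\tilde r_k^\top\Theta^{-1}A(\eta_k-r_k)+O\big((\sqrt\alpha|\tilde r_k|+\alpha)(1+|\eta_k|^2)\big).$$
In particular $H=o(1)$ uniformly. Its conditional moments, restricted to $|\eta_k|\le\ell$, satisfy
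$$\mathbb EH\le-2(1-C_\Theta\varepsilon_0)|\tilde r_k|^2+C(\sqrt\alpha|\tilde r_k|+\alpha),\qquad\mathbb EH^2\le4(1+C_\Theta\varepsilon_0)|\tilde r_k|^2+o(\alpha).$$
For $\varepsilon_0\ll\theta$, expanding the exponential gives $\mathbb Ee^{(1-\theta)H}\le1-c|\tilde r_k|^2+C\alpha$.

Define $X_k=\exp((1-\theta)\|\tilde r_k\|^2/\alpha)$, and set it to zero once some $|\eta_l|$, $l<k$, exceeds $\ell$. Distinguishing whether or not $c|\tilde r_k|^2\ge(C+1)\alpha$, we obtain
$$\mathbb E[X_{k+1}\mid\mathcal F_k]\le(1-\alpha)X_k+C'\alpha. \tag{4.6}$$
Hence, for the process stopped when the suppositions above fail, and for $x\le3$,
$$\mathbb P\big(\|\tilde r\|^2\ge x\delta^2\text{ within }n\text{ steps after }k\mid\mathcal F_k\big)\le(X_k+C'\alpha n)\,\alpha^{(1-\theta)x/2}+ne^{-\ell^2/4}. \tag{4.7}$$

*Part 3: The slow coordinate.* Let $\varsigma_k$ be the side of the kink containing $w_k$. Let $\Phi_\pm$ be the limit maps of the two smooth models, and define
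$$Y_k=\frac{u(\Phi_{\varsigma_k}(w_k))}{a^*s_{\varsigma_k}\delta}.$$
By (3.3), $u-u\circ\Phi_\varsigma=a\beta_\varsigma^\top(J_\varsigma J_\varsigma^\top)^{-1}r+O(|r|^2)$ on side $\varsigma$. Cauchy–Schwarz gives
$$\Big|\frac{u(w_k)}{a^*s_{\varsigma_k}\delta}-Y_k\Big|\le(1+\theta)\frac{\|\tilde r_k\|}\delta+o(1). \tag{4.8}$$

We have $D\Phi_\varsigma J_\varsigma^\top r=0$ and $D\Phi_\varsigma J_\varsigma^\top=O(|r|)$. So under the suppositions of Part 2, a step changes $u\circ\Phi_{\varsigma_k}$ by $O(\alpha\delta\ell)$. By (3.3) and $v_\pm>0$, the conditional mean of the change lies between $c\alpha^2$ and $C\alpha^2$.

By Azuma's inequality and a union bound, with high probability the martingale part is $O(\alpha\delta\ell^2\sqrt n)$ on every interval of $n$ steps before $T/\alpha^2$. Consequently, whenever $\varsigma_k=\dots=\varsigma_{k+n}$,
$$c\,\alpha^2n/\delta-\alpha^{1/4}\le Y_{k+n}-Y_k\le C\alpha^2n/\delta+\alpha^{1/4}. \tag{4.9}$$

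Let $k_\dagger$ be the first step at which $w_k\notin U$, or $|\eta_{k-1}|>\ell$, or $\|\tilde r_k\|^2>3\delta^2$, or (4.9) fails. By (4.7) with $x=3$ and the preceding paragraph, with high probability only an exit from $U$ can cause $k_\dagger\le T/\alpha^2$. From now on we consider steps before $k_\dagger$.

Each step has length $O(\alpha\ell)=o(\delta)$. By (4.8), $|Y|\le3$ just before and just after any change of side. Let $k_1$ be the first step with $Y\ge-3$, and $k_2$ the first with $Y\ge4$. By (4.9):

- before $k_1$ the unit is inactive;
- for $k_1\le k<k_2$ we have $|Y_k|\le4$;
- from $k_2$ onwards the unit is active.

We claim that for some $\gamma>0$, with high probability,
$$\min(k_2,k_\dagger)-k_1\le\alpha^{-2+\gamma/2}. \tag{4.10}$$

*Part 4: A single trial.* Call a step a *success* if $\varsigma=+$, $Y\ge\varrho^3$ and $\|\tilde r\|\le\delta$. Call a step between $k_1$ and $k_2$ *ready* if $Y\ge-\varrho^4$ and $\|\tilde r\|\le\theta\delta$. We show that, from a ready step, a success or $k_\dagger$ occurs within $\lceil T_1/\alpha\rceil$ steps with probability at least $\frac12\alpha^{1-\gamma}$.

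Count steps from the ready one. Let $\mathbb Q$ be the law under which $\eta_k=\eta_k'+g_k$, with $\eta_k'$ standard Gaussian and
$$g_k=r_k+\frac\delta\alpha\Delta z_k,\qquad\Delta z_k=z(\alpha(k+1))-z(\alpha k).$$
Then
$$\Delta w_k=J_{\varsigma_k}^\top(\delta\Delta z_k+\alpha\eta_k'),\qquad\Delta u_k=a(w_k)\,\beta_{\varsigma_k}\cdot(\delta\Delta z_k+\alpha\eta_k').$$
During the trial, all martingale sums arising from $\alpha\eta_k'$ are $O(\sqrt\alpha)=o(\delta)$ in $\mathbb Q$-probability.

Write $r=f^--y+au_+\mathbf e_i$. We have $|J_-J_\varsigma^\top-\Theta|\le2\varepsilon_0$ in $U$, and $(a^*)^2|x_i|^2=|J_+-J_-|^2(w^*)\le4\varepsilon_0$. Summing the increments therefore gives, with high $\mathbb Q$-probability,
$$|r_k-\delta\,\Theta z(\alpha k)|\le C_1(\theta+\varepsilon_0)\delta \tag{4.11}$$
throughout the trial. The constant $C_1$ depends only on the triple and on $z$.

Now follow $u$ along the segments (4.5). Initially $u\ge-(\varrho^4+2\theta)a^*s_-\delta$, by (4.8).

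- On the first segment, $u$ drifts upwards whenever $u\le0$. If it stayed non-positive, it would gain at least $(1-\theta)\varrho^5a^*s_-\delta-o(\delta)$, which is impossible. Considering the last step with $u>0$ shows that $u\ge-o(\delta)$ at the end of the segment.
- On the second segment, $u$ drifts upwards on both sides, since $\beta_\pm\cdot\beta_->0$. It ends with $u\ge c\delta$.
- On the third segment, $u$ drifts upwards on the active side, since $\beta_+\cdot q<0$. It stays there and ends with $u\ge(1-\theta)\varrho^5a^*s_+\delta$.

By (4.8) and (4.11), the final step is a success.

It remains to bound the cost of the change of measure. We have
$$\log\frac{d\mathbb Q}{d\mathbb P}=\sum g_k\cdot\eta_k'+\frac12\sum|g_k|^2.$$
The first sum has variance $O(\ell)$. By (4.11), the second term is at most $\frac\ell2\big(I(z)+C_2(\theta+\varepsilon_0)+o(1)\big)$, with $C_2$ depending only on the triple and on $z$. Since $I(z)<2$, there is $\gamma\in(0,\frac12)$ such that $d\mathbb Q/d\mathbb P\le\alpha^{\gamma-1}$ with high $\mathbb Q$-probability. This proves the lower bound.

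*Part 5: Counting trials.* Terminate the process at the first success after $k_1$, at $k_2$, or at $k_\dagger$, whichever comes first. Divide time after $k_1$ into blocks of $\lceil\alpha^{-3/2}\ell^4\rceil$ steps. Divide each block into cycles, each consisting of a rest of $\lceil\ell^2/\alpha\rceil$ steps followed by a trial of $\lceil T_1/\alpha\rceil$ steps.

Condition on the start of a block. By (4.6), $X$ has bounded expectation at the end of each rest. Since $(1-\theta)\varrho>1$, (4.7) shows that with high probability $\|\tilde r\|^2\le\varrho\delta^2$ from the end of the first rest until the block ends or is terminated. On this event the right side of (4.8) is less than $\varrho$.

Suppose that this event holds and the block is not terminated. Then $Y\ge-\varrho^4$ on some interval of $\alpha^{-3/2}$ steps. Indeed, either this holds directly after the first rest, or $Y<-\varrho^4$ at one of those steps. In the latter case the unit stays inactive until $Y$ reaches $-\varrho^2$. By (4.9), this happens within $O(\delta/\alpha^2)$ steps, and the passage from $-\varrho^3$ to $-\varrho^2$ takes at least $c\delta/\alpha^2\ge\alpha^{-3/2}$ steps.

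Such an interval contains at least $\frac12\alpha^{-1/2}\ell^{-2}$ cycles. By Markov's inequality, the expected number of rests in the block that end with $\|\tilde r\|>\theta\delta$ is $O(\alpha^{-1/2+\theta^2(1-\theta)/2}\ell^2)$, which is much smaller. So with high probability, either the block is terminated or at least $\alpha^{-1/2}\ell^{-3}$ trials start at ready steps.

Let $\pi$ be the conditional probability that the block is terminated. Terminations during different trials are disjoint events, so Part 4 gives
$$\pi\ge\tfrac12\alpha^{1-\gamma}\cdot\alpha^{-1/2}\ell^{-3}\,(1-\pi-o(1)).$$
Thus $\pi\gtrsim\alpha^{1/2-\gamma}\ell^{-3}$, and the expected number of steps until termination is $O(\alpha^{-2+\gamma}\ell^7)$.

At a success, $X\le\alpha^{-1/2}$. By (4.7), with high probability $\|\tilde r\|^2\le\varrho\delta^2$ for one further block length. By (4.8) and (4.9), the unit then stays active and $Y$ reaches $4$. This proves (4.10).

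*Part 6: Conclusion.* Since $v_->0$, we have $P_-\nabla u\ne0$, so $S=\Gamma\cap\{u=0\}$ is a manifold near $w^*$. Let $\Pi$ be the nearest-point projection onto $S$.

Between $k_1$ and $k_2$ we have $\operatorname{dist}(w_k,S)\lesssim\delta$. Both $f^\pm$ are constant on $S$, so $D\Pi\,J_\pm^\top=O(\delta)$ there. The increments of $\Pi(w_k)$ thus have conditional mean $O(\alpha^2\ell)$ and variance $O(\alpha^2\delta^2)$. By (4.10), the displacement between $k_1$ and $k_2$ tends to zero in probability, and so does the elapsed slow time. In particular, $U$ is not left during this period.

Before $k_1$ the iterates are those of the smooth model $f^-$, and after $k_2$ they are those of $f^+$. Applying Section 3.5 to both parts completes the proof. ∎

## 5 Examples

### 5.1 Dropout at any depth

Let $L_j$ be the loss with unit $j$ deleted, and put $\mathrm{Reg}=\sum_{j=1}^dL_j$. A ReLU network is a continuous selection of finitely many polynomial maps $f^\chi$. Define
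$$\mathcal J(w)=\operatorname{conv}\{Df^\chi(w):f^\chi(w)=f(w)\}.$$
Call $y$ *regular* if every matrix in $\mathcal J(w)$, $w\in\Gamma$, has rank $N$.

Almost every $y$ is regular. To see this, stratify $\mathbb R^m$ compatibly with the sets $\{f^\chi=f\}$. All matrices in $\mathcal J(w)$ agree on the tangent space of the stratum, so it suffices to apply Sard's theorem on each stratum.

**Proposition 5.1.** *Consider Dropout in a ReLU network.*

1. *For every $y$, Theorem 4.1 holds with the single branch $\mathrm{Reg}$.*
2. *For regular $y$, no relation between $\alpha_n$ and $\sigma_n$ is needed. If $\alpha_n,\sigma_n\to0$ and $w_0^n\to w_0\in\Gamma$, then $(W_n)$ is tight. For a fixed finite stratification of $\Gamma$, every limit lies in $\Gamma$ and satisfies $\dot W=-\nabla_S\mathrm{Reg}(W)$ for a.e. $t\ge0$.*

*Proof.* 1. We have $\mathcal E_\sigma=(1-\sigma^2)^dL/\sigma^2+\mathrm{Reg}+O(\sigma^2)$, and the last two terms have locally bounded subgradients. Along a sequence defining a point of $\Lambda$, therefore, $\operatorname{dist}(0,\partial L(w_n))=O(\sigma_n^2)$. Lemma 4.4, applied to the constant family $L$, gives $L(w_n)=o(\sigma_n^2)$. Hence $e=\mathrm{Reg}(w)$.

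2. Work in a large ball. Each step is a gradient step for $L$ plus a kick of size $O(\alpha)$, which vanishes unless a unit is deleted. Consider a window of $\lceil T_0/\alpha\rceil$ steps with initial residual $r_0$ and total kick length $\Xi$. Gronwall's inequality gives $|r|\lesssim|r_0|+\Xi$ in the window. We claim that for large $T_0$, and small $\alpha$ and $|r_0|$,
$$|r_{\rm end}|\le\tfrac12|r_0|+C\,\Xi. \tag{5.1}$$

Otherwise there are windows with $|r_{\rm end}|>\frac12|r_0|$ along which $\alpha$, $|r_0|$ and $\Xi/|r_0|$ tend to zero, and whose initial points converge to some $\bar w\in\Gamma$. Divide displacement and residual by $|r_0|$. In the time variable $\alpha k$, a subsequence converges to Lipschitz curves $h,g$ with $|g(0)|=1$ and
$$\dot h\in-\operatorname{conv}\{A_\chi^\top g:\ c_\chi+A_\chi h=g\}.$$
Here $A_\chi=Df^\chi(\bar w)$, and $c_\chi$ is the limit of $(f^\chi-y)/|r_0|$ at the initial points. Only patterns with finite $c_\chi$ occur. Almost everywhere on $\{c_\chi+A_\chi h=g\}$ we have $\dot g=A_\chi\dot h$. Thus $g\cdot\dot g=-|\dot h|^2\le-c|g|^2$, by regularity. For large $T_0$ this is a contradiction, which proves (5.1).

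By the law of large numbers, the kicks in a slow interval $[s,t]$ have total length at most $C(t-s)+o(1)$, uniformly on bounded time intervals. Summing (5.1) shows that $\sup|r|\to0$, and that $\sum\alpha|r_k|\le C(t-s)+o(1)$ over $[s,t]$. This gives tightness, with Lipschitz limits in $\Gamma$.

Stratify $\Gamma$ compatibly with the polynomial pieces of $f$ and of all $L_j$. Fix $t$ such that $\dot W(t)$ exists and is tangent to the stratum $S$, and let $P$ project onto $T_{W(t)}S$. As $w\to W(t)$,
$$P\nabla L(w)=o(|r(w)|),\qquad P\nabla L_j(w)\to\nabla_SL_j(W(t)).$$
Steps that delete several units contribute $O(\sigma^2)$ in total. Apply $P$ to the increments over $[t,t+\epsilon]$, use the law of large numbers, and let $\epsilon\to0$. This gives $\dot W=-\nabla_S\mathrm{Reg}$.

Finally, $\int_0^t|\dot W|^2\le\mathrm{Reg}(w_0)$, so a large enough ball is not left before any given time. ∎

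### 5.2 Weight noise in shallow networks

Assume that the inputs lie in an open half-space, as they do when there is a bias coordinate. Call $w\in\Gamma$ a *regular point* if $f$, restricted to the parameters with the same signs of all $u_{ij}$ as $w$, is a submersion at $w$. Regular points form an open subset of $\Gamma$. By Sard's theorem, this subset is all of $\Gamma$ for almost every $y$.

**Theorem 5.2.** *In case (b) of Theorem 4.1, and as long as $W$ consists of regular points, the following holds for a.e. $t$. There are a pattern $\chi$, a vector $\lambda\in\mathbb R^N$, and numbers $\mu_{ij}\ge0$ with $\mu_{ij}u_{ij}=0$, such that*
$$e=R_\chi(W),\qquad-\dot W=\nabla R_\chi+\sum_i\lambda_i\nabla f_i^\chi+\sum_{i,j}\mu_{ij}\nabla u_{ij}. \tag{5.2}$$
*The pattern has $\chi_{ij}=1$ where $u_{ij}>0$, and $\chi_{ij}=0$ where $u_{ij}<0$. Each function $a_j^2\chi_{ij}$ has locally bounded variation in time.*

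Thus, however many kinks meet, each one pushes only towards its inactive side.

*Proof.* Let $\zeta_i$ be the scalar product of $x_i$ with the part of $\xi$ that perturbs one vector $b_j$. Define
$$m_i(v)=\mathbb E(v+\zeta_i)_+,\qquad\Psi_i(v)=\operatorname{Var}(v+\zeta_i)_+ .$$
Then $\Psi_i'=2m_i(1-m_i')\ge0$. If $\Psi_i'(v_n)\to0$, every cluster point of $(m_i'(v_n),\Psi_i(v_n))$ is $(0,0)$ or $(1,|x_i|^2)$.

Put $\bar f_i=\sum_ja_j\sigma m_i(u_{ij}/\sigma)$. Independence of the noise coordinates gives the exact formula
$$\mathcal E_\sigma=\frac{|\bar f-y|^2}{2\sigma^2}+\frac12\sum_{i,j}\Big[a_j^2\Psi_i(u_{ij}/\sigma)+\mathbb E(u_{ij}+\sigma\zeta_i)_+^2\Big].$$
Set $\lambda=(\bar f-y)/\sigma^2$ and $\mu_{ij}=a_j^2\Psi_i'(u_{ij}/\sigma)/(2\sigma)\ge0$. Then
$$\nabla\mathcal E_\sigma=\sum_i\lambda_i\nabla\bar f_i+\sum_{i,j}\big[(\mu_{ij}+\sigma m_i)\nabla u_{ij}+a_j\Psi_i\nabla a_j\big], \tag{5.3}$$
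with $m_i$ and $\Psi_i$ evaluated at $u_{ij}/\sigma$.

Work near a regular point $w$, with $\sigma$ small. There $\mu_{ij}=0$ unless $u_{ij}(w)=0$. Project (5.3) orthogonally to the vectors $\nabla u_{ij}$ with $u_{ij}(w)=0$. Regularity gives $|\lambda|\lesssim1+|\nabla\mathcal E_\sigma|$. The $b_j$ component of (5.3) then bounds $\sum_i\mu_{ij}x_i$, and the half-space condition yields
$$|\lambda|+\sum\mu_{ij}\lesssim1+|\nabla\mathcal E_\sigma|. \tag{5.4}$$

Let $D_{ij}=a_j^2\Psi_i(u_{ij}/\sigma)$. Its gradient is $O(1+|\nabla\mathcal E_\sigma|)$ and its Hessian is $O(\sigma^{-2})$. The martingale and remainder estimates after (4.2) therefore apply to it. They show that $D_{ij}(W_n)$ is uniformly $o(1)$-close to a function of variation $O(\int(1+|p_n|^2))$. In Part 2 of the proof of Theorem 4.1, we may thus also assume that $D_{ij}(W_n)$ converges pointwise to a function of locally bounded variation.

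Fix $t$ and a subsequence along which $p_n(t)$ converges. By (5.4), $\lambda$ and $\mu$ are bounded, so the first term of $\mathcal E_\sigma$ tends to zero. If $a_j\ne0$ in the limit, then $\Psi_i'\to0$. Hence $(m_i',\Psi_i)\to(\chi_{ij},\chi_{ij}|x_i|^2)$, where $\chi_{ij}\in\{0,1\}$ is determined by the limit of $D_{ij}$. If $a_j=0=u_{ij}$, the value of $\chi_{ij}$ does not affect (5.2).

Therefore $e(t)=R_\chi(W(t))$, and all cluster points of $p_n(t)$ have the form in (5.2) with one and the same pattern. Vectors of this form make up a closed convex set, so the barycentre $-\dot W(t)$ has this form too. ∎

**Corollary 5.3.** *In the setting of Theorem 5.2:*

1. *Near a regular simple kink, an inactive unit stays inactive, and $W$ follows the gradient flow of $R_-$ on $\Gamma\cap\{u\le0\}$. If $v_+<0$, an active unit switches off on reaching the kink.*
2. *Every regular local minimizer $w^*$ of $\mathsf R$ on $\Gamma$ is stable. That is, $W$ stays arbitrarily close to $w^*$ for all time, provided the iterates start at a point $w_0\in\Gamma$ off the kinks with $(w_0,\mathsf R(w_0))$ close enough to $(w^*,\mathsf R(w^*))$.*

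*Proof.* Near the kink, $\inf R_+>\sup R_-$, so the monotonicity of $e$ forbids activation. On the active branch, (5.2) gives $\dot u=2v_+-\mu|P_+\nabla u|^2$, which is negative if $v_+<0$. This proves item 1.

For item 2, we have $e(0)=\mathsf R(w_0)$, and $e\ge\mathsf R(W)\ge\mathsf R(w^*)$ for a.e. $t$ while $W$ is near $w^*$. By Theorem 4.1(4), the length travelled is at most $\varphi(\mathsf R(w_0))-\varphi(\mathsf R(w^*))$. ∎

### 5.3 A flat minimum that label noise abandons

**Corollary 5.4.** *There is a shallow ReLU network with four neurons and four samples that has a point $w^*$ with the following properties. It is a regular local minimizer of $\mathsf R$ on $\Gamma$, and it satisfies the hypotheses of Theorem 4.6. Hence it is stable under weight noise and unstable under label noise.*

*Proof.* *The network.* Take the unit vectors $x_k=(\epsilon t_k,\sqrt{1-5\epsilon^2})\in\mathbb R^3$, where
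$$t_1=(2,-1),\quad t_2=(1,-2),\quad t_3=(2,1),\quad t_4=(1,2).$$
Their only linear relation is $2x_1-x_2-2x_3+x_4=0$. So any vector orthogonal to $(2,-1,-2,1)$ is the preactivation vector of a neuron. Let neuron $j$ of $w^*$ have $a_j=c_j>0$ and preactivations $c_jU_j$, where
$$U_1=(0,1,\tfrac15,\tfrac75),\quad U_2=(\tfrac15,\tfrac75,-1,-1),\quad U_3=(-1,-5,1,-1),\quad U_4=(-2,-1,-1,1).$$
Set $c_2=1$, $c_3=c_4=c$ and $y=f(w^*)$. Then $w^*$ is a simple kink, with $u=u_{11}$ and $a=a_1$.

*Minimality.* Let $\lambda=(\frac15,\frac75,1,1)$, and let $A_j$ be the set of positive entries of $U_j$. The linear relation gives the identities
$$R_--\lambda\cdot f^-=\frac12\sum_j\sum_{k\in A_j}(u_{kj}-a_jU_{j,k})^2-\frac45au,$$
$$R_+-\lambda\cdot f^+=R_--\lambda\cdot f^-+\frac12(u^2+a^2)-\frac15au .$$
Near $w^*$, the first expression is non-negative for $u\le0$ and vanishes at $w^*$. The second is positive. Since $\lambda\cdot f$ is constant on $\Gamma$, the point $w^*$ is a local minimizer.

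*Permeability.* As $c_1\to0$, all four matrices $J_\varsigma J_{\varsigma'}^\top$ converge to
$$\Theta=\begin{pmatrix}\frac{26}{25}&\frac{32}{25}-\epsilon^2\\[2pt]\frac{32}{25}-\epsilon^2&\frac{74}{25}\end{pmatrix}\oplus2c^2I_2 .$$
This is the kernel of neurons 2, 3 and 4. It is positive definite, so $w^*$ is regular.

Take $q=(-11,5,0,0)$. As $\epsilon\to0$ and $c\to\infty$, we have $\beta_-\to(0,1,1,1)$ and $\beta_+\to(1,1,1,1)$, and
$$\beta_-\cdot q\to5,\quad\beta_+\cdot q\to-6,\quad s_-^2\to\tfrac{13}{18},\quad s_+^2\to1,\quad|q||\Theta q|\to\tfrac1{25}\sqrt{146\cdot16200}<62 .$$
Since $62\cdot\frac{13}{18}<50$ and $62<72$, we can fix $\epsilon$ and $c$ so that (4.4) holds.

*The drifts.* At $w^*$, the two expressions above have gradients $-\frac45c_1\nabla u$ and $c_1(\nabla a-\nabla u)$. As $c_1\to0$, we have $P_\pm\nabla u\to\nabla u$. Hence $v_-/c_1\to\frac25$ and $v_+/c_1\to\frac12$. All hypotheses of Theorem 4.6 therefore hold for small $c_1$. ∎

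## 6 Discussion and outlook

**The two kinds of noise.** In smooth models, weight noise and label noise follow the same curve at different speeds. In ReLU networks they can part at the first kink. Weight noise inherits a Lyapunov function from its mean loss. For label noise the Hessian trace emerges only from averaging, and its decrease does not survive the kinks.

**Step sizes and noise laws.** The threshold $\bar\alpha$ in the general theorem is not explicit. For weight noise, $\alpha=o(\sigma^2)$ suffices. For Dropout with regular labels, the limiting equation holds without any such condition. Gaussian weight noise lies outside Assumption 3.1.

**Open questions.** We do not prove uniqueness of the limit where several kinks meet. Condition (4.4) is sufficient for crossing, and we do not claim that it is necessary. A complete interface law for label noise would need matching upper bounds on the probability of crossing.
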